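# The limits of verification for power utility with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For power utility with exponent $p<0$ and convex constraints, a solution of the Bellman equation is known to be optimal if its candidate value process is a martingale. We determine how far this verification theorem extends beyond convexity. For a fixed closed constraint set containing the origin, it holds in all semimartingale models if and only if the set is star-shaped. For continuous prices with the structure condition and a bounded utility weight, it holds for arbitrary constraints containing the origin if $p>-1/3$ and the mean–variance tradeoff has an exponential moment of order greater than $2p^2/(1+3p)^2$. It can fail at this order, and for $p\le-1/3$ it can fail in the Black–Scholes model. We also obtain both thresholds as explicit functions of the size of the gaps in the constraint set.

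## 1. Introduction

Dynamic programming reduces power utility maximization to a backward equation for the opportunity process $L$. This Bellman equation typically has many solutions $\ell$, each with its own candidate strategy, so one needs a test that identifies the right one. The natural test asks that the candidate value process be a true martingale, which means that $\ell$ describes the expected utility actually earned by its strategy. Nutz [11] proved that this test is conclusive if the exponent $p$ lies in $(0,1)$ or if the constraints are convex. For $p<0$ and nonconvex constraints, the criteria in [11] involve the competing strategies, the unknown process $L$, or an additional first-order condition.

This paper treats the remaining case $p<0$, for constraints containing the origin. We call a solution *spurious* if it passes the martingale test although its strategy is not optimal. There are three main results.

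First, *star-shaped constraints* exclude spurious solutions in every semimartingale model, and no other fixed closed set does.

Second, we prove a *verification theorem for continuous prices*, assuming the structure condition and a bounded utility weight. It depends on $q=p/(p-1)\in(0,1)$, on the mean–variance tradeoff $K_T$, and on a number $s\in[0,1]$ which bounds from below the ratio of the endpoints of any radial gap in the constraint set. Arbitrary sets correspond to $s=0$ and star-shaped sets to $s=1$.

Third, we construct *examples showing that the thresholds in this theorem are exact*. The outcome is as follows, with $k^*$ given in (4.1).

| Range | Spurious solutions for continuous prices |
|---|---|
| $s>q$ | do not exist |
| $2\sqrt q-1<s\le q$ | are excluded by $E[e^{kK_T}]<\infty$ if and only if $k>k^*$ |
| $s\le 2\sqrt q-1$ | can occur in the Black–Scholes model |

In particular, the martingale test is conclusive in the Black–Scholes model for all closed constraints if and only if the relative risk aversion $1-p$ is smaller than $4/3$. With jumps there is no such range: the test can fail in a Poisson model for every $p<0$.

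In discrete time with infinite horizon, it is classical that a policy whose value solves the optimality equation need not be optimal when rewards are negative (Strauch [13]). Spurious solutions are the analogue of that phenomenon. They differ from the extra solutions that Frei, Mocha and Westray [3] found for the unconstrained equation, which are detected by the martingale test.

Section 2 fixes the setting and recalls what we need from [11]. Section 3 treats general semimartingales, Section 4 contains the verification theorem for continuous prices, and Section 5 shows that it is sharp.

## 2. Preliminaries

Throughout, $p<0$ and
$$\gamma:=-p,\qquad \beta:=\frac1{1+\gamma},\qquad q:=\gamma\beta .$$
Stochastic integrals are written $\pi\bullet R$, and $\mathcal E$ is the stochastic exponential. Other notions from stochastic calculus are as in [6].

### 2.1. The optimization problem

We use the framework of [11]. The filtration on $[0,T]$ satisfies the usual conditions and $\mathcal F_0$ is trivial. The returns are an $\mathbb R^d$-valued semimartingale $R$ with $R_0=0$. We set $\mu(dt)=dt$ if there is intermediate consumption and $\mu=0$ otherwise, and $\mu^\circ:=\mu+\delta_T$. The constraints are sets $\mathscr C_t(\omega)\subseteq\mathbb R^d$ containing the origin.

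A strategy consists of a predictable $R$-integrable process $\pi$ and an optional process $\kappa\ge0$ with $\int_0^T\kappa\,d\mu<\infty$ and $\kappa_T=1$. Its wealth and consumption are
$$X=X(\pi,\kappa)=\mathcal E(\pi\bullet R)\,e^{-\int\kappa\,d\mu},\qquad c=\kappa X .$$
It is *admissible* if $X>0$ and $\pi$ is $\mathscr C$-valued. The utility is $D_tx^p/p$, where the weight $D>0$ is càdlàg and adapted with $E\int D\,d\mu^\circ<\infty$. Since $p<0$, an optimal strategy is one that minimizes
$$J(\pi,\kappa):=E\int_0^T D_t\,c_t^p\,\mu^\circ(dt).$$
When $\mu=0$ we write $J(\pi)$. The opportunity process $L$ is the conditional version of the minimal value per unit of $X^p$; see [10]. In particular, $L_0=\inf J$ and $L_T=D_T$.

### 2.2. The Bellman equation

Let $\ell$ be a special semimartingale with $\ell,\ell_->0$ and drift rate $a^\ell$. Consider the differential characteristics of $(R,\ell)$ with respect to an increasing process $A$ and a cut-off function $\chi$. On the set $\mathscr C^{0,*}$ of all $y$ such that $y^\top x>-1$ for $F^R$-a.e. $x$, put
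$$
\begin{aligned}
h(y):={}&a^\ell+p\,y^\top\Big(\ell_-b^R+c^{R\ell}+\tfrac{p-1}2\,\ell_-c^Ry\Big)\\
&+\int\Big\{(\ell_-+x')\big((1+y^\top x)^p-1\big)-p\,\ell_-y^\top\chi(x)\Big\}\,F^{R,\ell}(d(x,x')).
\end{aligned}
$$
In other words, $\ell\,\mathcal E(\pi\bullet R)^p$ has the drift rate $\mathcal E(\pi\bullet R)_-^p\,h(\pi)$.

The following is [11, Definition 4.1], written for $p<0$. The triplet $(\ell,\check\pi,\check\kappa)$ is a *solution of the Bellman equation* if $\ell_T=D_T$, $\check\kappa=(D/\ell)^\beta$, and $\check\pi$ is an $R$-integrable process with values in $\mathscr C\cap\mathscr C^{0,*}$ such that
$$\min_{\mathscr C\cap\mathscr C^{0,*}}h=h(\check\pi)=-(1+\gamma)\,\ell_-\check\kappa\,\frac{d\mu}{dA}.$$
Given a solution, we define
$$V(\pi,\kappa):=\ell X(\pi,\kappa)^p+\int Dc^p\,d\mu,\qquad \Gamma:=V(\check\pi,\check\kappa).$$
We call the solution *optimal* if $(\check\pi,\check\kappa)$ is optimal and $\ell=L$.

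**Proposition 2.1** ([11, Propositions 2.2 and 4.7, Lemma 2.4, Theorem 5.15]). *Let $(\ell,\check\pi,\check\kappa)$ be a solution and let $(\pi,\kappa)$ be admissible with $J(\pi,\kappa)<\infty$.*

*(i) $\Gamma$ is a local martingale. If $V(\pi,\kappa)$ is of class (D), it is a submartingale.*

*(ii) The process $LX^p+\int Dc^p\,d\mu$ is a submartingale. It is a martingale exactly when $(\pi,\kappa)$ is optimal.*

*(iii) If $\mathscr C$ is convex and $\Gamma$ is a martingale, the solution is optimal.*

As $\Gamma\geq0$, we have $J(\check\pi,\check\kappa)=E[\Gamma_T]\le\ell_0$, with equality if and only if $\Gamma$ is a martingale.

**Definition 2.2.** A solution is *spurious* if $\Gamma$ is a martingale and $(\check\pi,\check\kappa)$ is not optimal.

**Lemma 2.3.** *Let $(\ell,\check\pi,\check\kappa)$ be a solution and $\Lambda_t:=e^{\gamma T}E\big[\int_{[t,T]}D\,d\mu^\circ\,\big|\,\mathcal F_t\big]$.*

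*(i) The solution is optimal if and only if $\ell_0\le J(\pi,\kappa)$ for all admissible $(\pi,\kappa)$. In that case $\Gamma$ is a martingale.*

*(ii) We have $L\le\Lambda$. If $\ell$ is of class (D), then also $\ell\le\Lambda$.*

*Proof.* (i) Necessity is clear. Conversely, $J(\check\pi,\check\kappa)\le\ell_0\le\inf J$ shows that the strategy is optimal and that $\Gamma$ is a martingale. The martingale from Proposition 2.1(ii) has the same terminal value as $\Gamma$, so $\ell=L$.

(ii) Apply Proposition 2.1(i) and (ii) to $\pi=0$ and $\kappa=1$, for which $e^{-T}\le X=c\le1$. ∎

Note that $\Lambda$ is of class (D), and bounded if $D$ is bounded.

### 2.3. Random horizons

Our examples have $\mu=0$. Some are built on the canonical space of a Brownian motion and a Poisson process indexed by $[0,\infty)$, with all processes stopped at a finite stopping time $\tau$. The time change $t\mapsto t/(T-t)$ then gives a model on $[0,T]$. It preserves the Bellman equation because $\mu=0$.

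Let $N$ be the density process of a law $Q$ on the canonical space which is locally equivalent to $P$. Letting $t\to\infty$ in $E[N_\tau1_{\{\tau\le t\}}]=Q(\tau\le t)$, we get
$$E[N_\tau]=Q(\tau<\infty). \tag{2.1}$$
The same holds on the time interval $[0,T)$, with $T$ in place of $\infty$.

## 3. Verification in general semimartingale models

Star-shaped constraints, that is, $t\mathscr C\subseteq\mathscr C$ for all $t\in[0,1]$, appear in [11, Appendix B] and in [12] as a technical assumption. They turn out to be exactly what verification requires.

**Theorem 3.1.** *Let $\mathscr C$ be star-shaped and let $(\ell,\check\pi,\check\kappa)$ be a solution. The following are equivalent:*

*(a) $\Gamma$ is a martingale;*

*(b) $\ell$ is of class (D);*

*(c) the solution is optimal.*

*Proof.* (a)⇒(b). The triplet is also a solution for the smaller, convex constraints $\{t\check\pi:0\le t\le1\}$. By Proposition 2.1(iii), $\ell$ is the opportunity process for these constraints. Hence $\ell\le\Lambda$.

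(b)⇒(c). We use the standard device of mixing with a safe strategy. Let $(\pi,\kappa)$ be admissible, with wealth $X$ and consumption $c$. For $\varepsilon\in(0,1)$ set
$$X^\varepsilon_t=(1-\varepsilon)X_t+\varepsilon e^{-\mu([0,t])},\qquad c^\varepsilon_t=(1-\varepsilon)c_t+\varepsilon e^{-\mu([0,t])}.$$
These are the wealth and consumption of $\pi^\varepsilon=(1-\varepsilon)(X_-/X_-^\varepsilon)\pi$ and $\kappa^\varepsilon=c^\varepsilon/X^\varepsilon$. This strategy is admissible because $\mathscr C$ is star-shaped. As $X^\varepsilon,c^\varepsilon\ge\varepsilon e^{-T}$, the process $V(\pi^\varepsilon,\kappa^\varepsilon)$ is of class (D), hence a submartingale. Therefore
$$\ell_0\le J(\pi^\varepsilon,\kappa^\varepsilon)\le(1-\varepsilon)^pJ(\pi,\kappa).$$
Let $\varepsilon\to0$ and apply Lemma 2.3(i), which also gives (c)⇒(a). ∎

**Theorem 3.2.** *Let $\mathscr C\subseteq\mathbb R^d$ be a fixed closed set which contains the origin and is not star-shaped. For every $p<0$ there is a model with constraints $\mathscr C$ that has a spurious solution. In this model $\mu=0$, the weight $D$ is bounded and bounded away from zero, and $R$ has bounded jumps and an equivalent local martingale measure.*

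*Proof.* *Step 1: a point of $\mathscr C$ at the far end of a gap.* Choose $\bar y\in\mathscr C$ such that $\varphi(t):=\operatorname{dist}(t\bar y,\mathscr C)^2$ does not vanish identically on $[0,1]$. Since $\varphi$ is Lipschitz and $\varphi(1)=0$, there is $t\in(0,1)$ at which $\varphi'(t)$ exists and is negative.

Let $u=t\bar y$ and let $z\in\mathscr C$ be a nearest point to $u$. We have $\varphi(t')\le|t'\bar y-z|^2$, with equality at $t'=t$. Thus $\varphi'(t)=2\bar y^\top(u-z)$, and
$$\delta:=z^\top(z-u)=|z-u|^2-t\varphi'(t)/2>0 .$$
Put $n=(z-u)/\delta$ and $\eta=\delta/(2|z|^2)$. For $y\in\mathbb R^d$ write $w=n^\top y$, and note that $n^\top z=1$. If $y\in\mathscr C$, then $|y-u|\ge|z-u|$ gives
$$2\delta(1-w)\le|y-z|^2\le2|y-wz|^2+2(1-w)^2|z|^2 .$$
Consequently,
$$|y-wz|^2\ge\tfrac\delta2(1-w)\qquad\text{for }y\in\mathscr C\text{ with }1-\eta\le w\le1. \tag{3.1}$$

*Step 2: the model.* Let $\Pi$ be a Poisson process with intensity $\alpha:=\gamma\eta$, and let $B$ be an independent $d$-dimensional Brownian motion. Choose $\xi\in(0,1)$ with $\alpha\log(1/\xi)>1$. For constants $\sigma>0$ and $\ell_0>1$, set
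$$R_t=n\big(t-(1-\xi)\Pi_t\big)+\sigma(I-nz^\top)B_t,\qquad \check\pi=z,\qquad \ell=\ell_0\check X^\gamma,$$
where $\check X_t=\mathcal E(z^\top R)_t=e^t\xi^{\Pi_t}$. Then $\mathscr C^{0,*}=\{w<1/(1-\xi)\}$, and Itô's formula gives
$$\frac{h(y)}{\ell_-}=h_0(w)+\frac{\gamma(1+\gamma)\sigma^2}2|y-wz|^2,\qquad h_0(w)=\gamma(1-w)+\alpha\Big[\Big(\frac{\xi}{1-(1-\xi)w}\Big)^{\gamma}-1\Big].$$
The function $h_0$ is convex, with $h_0(1)=0$ and $h_0'(1)=\gamma\big(\alpha(1/\xi-1)-1\big)>0$. So $h_0\ge0$ for $w\ge1$. By the choice of $\alpha$, also $h_0\ge0$ for $w\le1-\eta$. In between, $h_0(w)\ge-h_0'(1)(1-w)$. Taking $\sigma$ large and using (3.1), we obtain $h\ge0=h(z)$ on $\mathscr C\cap\mathscr C^{0,*}$.

Since $\alpha\log(1/\xi)>1$, we have $\check X_t\to0$. Hence $\tau=\inf\{t:\ell_t\le1\}$ is finite. We stop at $\tau$ and set $D=\ell\wedge1\in[\xi^\gamma,1]$. Then $\ell$ is a solution, $\Gamma\equiv\ell_0$, and $J(0)\le1<\ell_0$. So $\ell$ is spurious.

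Finally, if the intensity of $\Pi$ is changed to $1/(1-\xi)$, then $R$ is a martingale and still $\check X_t\to0$. By (2.1), this gives an equivalent local martingale measure for the stopped model. ∎

In Theorem 3.2 we do not claim that the prices $\mathcal E(R^i)$ are positive. They are positive in all the examples of Section 5.

## 4. The case of continuous prices

For continuous prices, closed constraints were treated by Hu, Imkeller and Müller [4], Morlais [8] and Cheridito and Hu [1]. These papers assume a bounded mean–variance tradeoff and work with solutions for which $\log\ell$ is bounded. Mocha and Westray [7] allow a tradeoff with exponential moments of all orders, for constraints that are convex cones. Here we assume neither convexity nor an a priori bound on $\ell$, and the filtration is general.

In this section $R$ is continuous and satisfies the *structure condition*
$$R=M+\int d\langle M\rangle\lambda,\qquad\lambda\in L^2_{\rm loc}(M),$$
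where $M$ is a continuous local martingale. The mean–variance tradeoff is $K=\int\lambda^\top d\langle M\rangle\lambda$.

**Definition 4.1.** Let $s\in[0,1]$. The constraints are *$s$-star-shaped* if for all $y\in\mathscr C$ and $t\in(0,1)$ there is $r\in[st,t]$ with $ry\in\mathscr C$.

Every set containing the origin is $0$-star-shaped, and $1$-star-shaped means star-shaped. A typical $s$-star-shaped set is $[0,s]\cup\{1\}$. For $2\sqrt q-1<s\le q$ we define
$$k^*=k^*(p,s):=\frac{2q(q-s)}{\big(1+s-2q-2\sqrt{q(q-s)}\big)^2}. \tag{4.1}$$
We also set $k^*=0$ for $s>q$ and $k^*=\infty$ for $s\le2\sqrt q-1$. For arbitrary constraints, $k^*(p,0)$ is finite exactly when $p>-1/3$, and then
$$k^*(p,0)=\frac{2p^2}{(1+3p)^2}.$$

**Theorem 4.2.** *Let $R$ be continuous and satisfy the structure condition, let $D$ be bounded, and let $\mathscr C$ be $s$-star-shaped. Assume that either*

*(i) $s>q$, or*

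*(ii) $2\sqrt q-1<s\le q$ and $E[e^{kK_T}]<\infty$ for some $k>k^*$.*

*Then the following are equivalent for any solution $(\ell,\check\pi,\check\kappa)$:*

*(a) $\Gamma$ is a martingale;*

*(b) $\ell$ is bounded;*

*(c) the solution is optimal.*

*The equivalence of (b) and (c) remains true if (ii) holds only with $k=k^*$.*

The plan of the proof is as follows. We introduce a class of trading strategies which are locally as good as $\check\pi$ but may violate the constraints. We show that every admissible strategy is dominated by one of them. An entropy estimate shows that all of them attain the value $\ell_0$ when $\ell$ is bounded. A separate estimate derives the boundedness of $\ell$ from (a).

We shall use the constants
$$a:=\tfrac12(1+\gamma)(1+s)-\gamma,\qquad b:=\sqrt{\gamma(1+\gamma)(q-s)}\quad(\text{for }s\le q).$$
They satisfy
$$\gamma\big(a-\tfrac12\big)=\tfrac12\gamma(1+\gamma)(s-q),\qquad a^2-b^2=\tfrac14(1+\gamma)^2\big((1+s)^2-4q\big). \tag{4.2}$$
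In case (ii) we have $2q<1+s$, hence $a>0$. Therefore $0\le b<a$, and with $\rho:=b/a$,
$$k^*=\frac{b^2}{2(a-b)^2}=\frac{\rho^2}{2(1-\rho)^2}.$$
In case (i) we put $\rho=k=0$.

### 4.1. Tied strategies

Write $d\langle M\rangle=c^R\,dA$ with $A$ continuous, and let $(x|y):=x^\top c^Ry$ and $\|x\|^2:=(x|x)$. By the Kunita–Watanabe decomposition, the martingale part of $\ell_-^{-1}\bullet\ell$ is the sum of an integral $\zeta\bullet M$ and a local martingale orthogonal to $M$. Let $S$ be the stochastic exponential of the latter. Set
$$u:=\beta(\lambda+\zeta),\qquad g(y):=(y|\lambda+\zeta)-\tfrac{1+\gamma}2\|y\|^2=\tfrac{1+\gamma}2\big(\|u\|^2-\|y-u\|^2\big).$$
The Bellman equation says that $\check\pi$ maximizes $g$ over $\mathscr C$, that $\ell_T=D_T$, and that
$$\ell=\ell_0\,S\,\mathcal E(\zeta\bullet M)\exp\Big(\gamma\int g(\check\pi)\,dA-(1+\gamma)\int\check\kappa\,d\mu\Big). \tag{4.3}$$
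Here $S$ is a positive local martingale, possibly with jumps, and $[S,M]=0$.

We call $\pi\in L^2_{\rm loc}(M)$ *tied* if
$$g(\pi)=g(\check\pi)\qquad\text{and}\qquad 2(\pi|u)\ge(1+s)\|\pi\|^2. \tag{4.4}$$
A tied process need not take values in $\mathscr C$.

**Lemma 4.3.** *The process $\check\pi$ is tied. For every $\mathscr C$-valued $\pi\in L^2_{\rm loc}(M)$ there is a tied $\pi^\circ$ with $(\pi-\pi^\circ|u-\pi^\circ)\le0$.*

*Proof.* Given $t\in(0,1)$, take $r\in[st,t]$ with $r\check\pi\in\mathscr C$. The inequality $g(r\check\pi)\le g(\check\pi)$ yields
$$2(\check\pi|u)\ge(1+r)\|\check\pi\|^2\ge(1+st)\|\check\pi\|^2.$$
Letting $t\uparrow1$ proves the first claim.

For the second claim, define
$$\pi'=t\pi,\qquad t:=1\wedge\frac{2(\pi|u)^+}{(1+s)\|\pi\|^2},$$
with $t=1$ where $\|\pi\|=0$. Then $\pi'$ satisfies the inequality in (4.4), and
$$(\pi-\pi'|u-\pi')=(1-t)\big((\pi|u)-t\|\pi\|^2\big)\le0.$$
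Moreover, $g(\pi')\le g(\check\pi)$. This is clear where $t\in\{0,1\}$. Elsewhere, $r\mapsto g(r\pi)$ is a concave parabola whose vertex is the midpoint of $[st,t]$. Hence $g(r\pi)\ge g(\pi')$ on this interval, and $r\pi\in\mathscr C$ for at least one such $r$.

It follows that $\|\check\pi-u\|=\theta\|\pi'-u\|$ for a predictable $[0,1]$-valued $\theta$. Set $\pi^\circ=u+\theta(\pi'-u)$, so that $g(\pi^\circ)=g(\check\pi)$. The inequality in (4.4) defines a convex set containing $u$ and $\pi'$, so $\pi^\circ$ is tied. Finally,
$$(\pi-\pi^\circ|u-\pi^\circ)=\theta(\pi-\pi'|u-\pi')-\theta(1-\theta)\|u-\pi'\|^2\le0.\qquad∎$$

For a tied $\pi$ we introduce
$$m:=\zeta-\gamma\pi,\qquad N:=S\,\mathcal E(m\bullet M),\qquad \widetilde M:=M-\int c^Rm\,dA,\qquad \tilde\ell:=\frac\ell{\ell_0}\,e^{(1+\gamma)\int\check\kappa\,d\mu}.$$
From (4.3) and $g(\pi)=g(\check\pi)$ we get $\tilde\ell=N\,\mathcal E(\pi\bullet R)^\gamma$. Thus
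$$\log N=\log S+m\bullet\widetilde M+\tfrac12\int\|m\|^2dA,\qquad \log\tilde\ell=\log N+\gamma\pi\bullet\widetilde M+\int f\,dA, \tag{4.5}$$
where $f:=\gamma(\pi|\lambda+m)-\frac\gamma2\|\pi\|^2$.

Since $\lambda+m=(1+\gamma)u-\gamma\pi$, the inequality in (4.4) reads $(\pi|\lambda+m)\ge a\|\pi\|^2$. With (4.2), this gives
$$f\ge\tfrac12\gamma(1+\gamma)(s-q)\|\pi\|^2,\qquad a\|\pi\|\le\|\lambda+m\|. \tag{4.6}$$
In case (ii) it follows that $f\ge-\frac12\rho^2\|\lambda+m\|^2$. Write $\rho(\lambda+m)=\rho m+(1-\rho)\frac{\rho}{1-\rho}\lambda$ and use the convexity of $\|\cdot\|^2$ to obtain
$$f\ge-\tfrac\rho2\|m\|^2-(1-\rho)k^*\|\lambda\|^2. \tag{4.7}$$
This also holds in case (i), where $f\ge0$.

Consumption will be handled by a random stopping time. Given a propensity to consume $\kappa$, let $\sigma_j:=\inf\{t:\int_0^t\kappa\,d\mu\ge j\}\wedge T$ for $j\ge0$. For a process $H\ge0$, put
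$$I^\kappa(H):=\int_0^\infty e^{-j}E[H_{\sigma_j}]\,dj=E\int_0^TH_t\,\kappa_t\,e^{-\int_0^t\kappa\,d\mu}\,\mu^\circ(dt).$$
This is an integral with respect to a probability measure. By optional sampling, $I^\kappa(H)\le H_0$ if $H$ is a supermartingale. We write $I=I^{\check\kappa}$. Using $D\check\kappa^{p-1}=\ell$, we find
$$J(\pi,\check\kappa)=\ell_0\,I(N)\qquad\text{for every tied }\pi. \tag{4.8}$$

### 4.2. Two estimates

Proving a martingale property through an entropy bound is a known technique for quadratic BSDEs; see Delbaen, Hu and Richou [2] and Hu, Liang and Tang [5]. In [5], convexity of the constraints gives the relevant term a favorable sign. Here $f$ can be negative, and (4.7) replaces that sign.

**Lemma 4.4.** *Let $s>2\sqrt q-1$ and $E[e^{k^*K_T}]<\infty$. If $\ell$ is bounded, then $J(\pi,\check\kappa)=\ell_0$ for every tied $\pi$.*

*Proof.* By (4.8), it suffices to show that $E[N_{\sigma_j}]=1$ for each $j$, where $\sigma_j$ is defined from $\check\kappa$. On $[0,\sigma_j]$ we have $\log\tilde\ell\le C$ for some constant $C$.

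Choose stopping times $\tau_n\le\sigma_j$ with $P(\tau_n=\sigma_j)\to1$ such that $N^{\tau_n}$ is a martingale and
$$\int_0^{\tau_n}\big(\|m\|^2+\|\pi\|^2+\|\lambda\|^2\big)\,dA\le n.$$
Let $E_n$ be the expectation under $N_{\tau_n}\cdot P$, and let $e_n:=E_n[\log N_{\tau_n}]\ge0$. By Girsanov's theorem, the stochastic integrals in (4.5), stopped at $\tau_n$, have mean zero under this measure. The second identity in (4.5) and (4.7) yield
$$e_n\le C+\tfrac\rho2E_n\int_0^{\tau_n}\|m\|^2dA+(1-\rho)k^*E_n[K_{\tau_n}]<\infty .$$
On the other hand, $E_n[1/S_{\tau_n}]=E[\mathcal E(m\bullet M)_{\tau_n}]\le1$. By Jensen's inequality, $E_n[\log S_{\tau_n}]\ge0$. The first identity in (4.5) then gives $\frac12E_n\int_0^{\tau_n}\|m\|^2dA\le e_n$. Hence, with $\Xi:=e^{k^*K_T}$,
$$E\Big[N_{\tau_n}\log\frac{N_{\tau_n}}\Xi\Big]\le e_n-k^*E_n[K_{\tau_n}]\le\frac C{1-\rho}.$$
By the criterion of de la Vallée Poussin, the variables $N_{\tau_n}/\Xi$ are uniformly integrable for the finite measure $\Xi\cdot P$. Therefore $E[N_{\sigma_j}]=\lim_nE[N_{\tau_n}]=1$. ∎

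**Lemma 4.5.** *Let $D$ be bounded and assume (i) or (ii) of Theorem 4.2. If $\Gamma$ is a martingale, then $\ell$ is bounded.*

*Proof.* We use the notation above with $\pi=\check\pi$. There are constants $r\in(\rho,1)$ and $\varepsilon\in(0,1)$ such that, with $v:=\gamma\pi+rm$,
$$\tilde f:=f+\tfrac r2\|m\|^2+(1-r)k\|\lambda\|^2\ \ge\ \tfrac\varepsilon2\|v\|^2. \tag{4.9}$$
In case (i), this follows from the first inequality in (4.6). In case (ii), choose $r$ with $(1-r)k>(1-\rho)k^*$. By (4.7), $\tilde f$ then dominates a positive multiple of $\|m\|^2+\|\lambda\|^2$. This controls $\|v\|^2$ by the second inequality in (4.6).

Consider the process
$$H:=N^{1+\varepsilon(1-r)}\,\tilde\ell^{-\varepsilon}\,e^{-\varepsilon(1-r)kK}.$$
By (4.5),
$$
\begin{aligned}
H&=S^{1-\varepsilon r}\,\mathcal E(m\bullet M)\exp\Big(-\varepsilon v\bullet\widetilde M-\varepsilon\int\tilde f\,dA\Big)\\
&=S^{1-\varepsilon r}\,\mathcal E\big((m-\varepsilon v)\bullet M\big)\exp\Big(-\varepsilon\int\big(\tilde f-\tfrac\varepsilon2\|v\|^2\big)dA\Big).
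\end{aligned}
$$
The first factor is a supermartingale whose covariation with $M$ vanishes. The last factor decreases by (4.9). So $H$ is a positive local supermartingale, and $I(H)\le1$. Next,
$$I(N\tilde\ell^\beta)=\ell_0^{-\beta}E\int_0^TND^\beta\,d\mu^\circ\le\ell_0^{-\beta}(1+T)\|D\|_\infty^\beta .$$
Since $\Gamma$ is a martingale, (4.8) gives $I(N)=1$. We apply Hölder's inequality to the factorization
$$N^{1+\varepsilon(1-r)+\varepsilon/\beta}=H\cdot(e^{kK})^{\varepsilon(1-r)}\cdot(N\tilde\ell^\beta)^{\varepsilon/\beta}$$
and obtain
$$1\le I(H)\,I(e^{kK})^{\varepsilon(1-r)}\,I(N\tilde\ell^\beta)^{\varepsilon/\beta}.$$
Thus $\ell_0\le C\,E[e^{kK_T}]^{1-r}$, where $C=(1+T)^{1+\gamma}\|D\|_\infty$.

The same argument applies on $[t,T]$, with expectations conditional on $\mathcal F_t$ and with $N/N_t$, $\tilde\ell/\tilde\ell_t$ and $K-K_t$ in place of $N$, $\tilde\ell$ and $K$. It gives $\ell_t\le C\,E[e^{kK_T}|\mathcal F_t]$. Hence $\ell$ is of class (D), and then bounded by Lemma 2.3(ii). ∎

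*Proof of Theorem 4.2.* Lemma 2.3 shows that (c) implies (a) and (b). Lemma 4.5 shows that (a) implies (b). It remains to prove (b)⇒(c), for which we use only $E[e^{k^*K_T}]<\infty$.

Let $(\pi,\kappa)$ be admissible with consumption $c$. Take $\pi^\circ$ from Lemma 4.3, with associated processes $m^\circ$ and $N^\circ$. Let $c^\circ$ be the consumption of $(\pi^\circ,\check\kappa)$. The process
$$G:=N^\circ\frac{\mathcal E(\pi\bullet R)}{\mathcal E(\pi^\circ\bullet R)}=S\,\mathcal E\big((m^\circ+\pi-\pi^\circ)\bullet M\big)\exp\Big((1+\gamma)\int(\pi-\pi^\circ|u-\pi^\circ)\,dA\Big)$$
is a supermartingale with $G_0=1$. Moreover,
$$D(c^\circ)^{p-1}c=\ell_0\,G\,\kappa\,e^{-\int\kappa\,d\mu}.$$
Convexity of $x\mapsto x^p$ gives $c^p\ge(1+\gamma)(c^\circ)^p-\gamma(c^\circ)^{p-1}c$. Together with Lemma 4.4, this yields
$$J(\pi,\kappa)\ge(1+\gamma)J(\pi^\circ,\check\kappa)-\gamma\ell_0I^\kappa(G)\ge\ell_0 .$$
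We conclude by Lemma 2.3(i). ∎

## 5. Sharpness

In this section $d=1$, $D\equiv1$, there is no intermediate consumption, and $\mathscr C$ is a fixed closed set. In the Brownian examples we keep the unconstrained maximizer $u$ at the midpoint of a gap of $\mathscr C$, so that both endpoints of the gap are locally optimal. Formula (2.1) then decides which endpoint passes the martingale test. Hitting times are used in a similar way in the classical example showing that the constant in Novikov's condition [9] is optimal, and in [3, Lemma 3.4].

### 5.1. The critical exponential moment

**Theorem 5.1.** *Let $\mathscr C=[0,s]\cup\{1\}$.*

*(i) If $2\sqrt q-1<s\le q$, there is a model with $E[e^{k^*K_T}]<\infty$ that has a spurious solution.*

*(ii) If $s<q$, there is a model with $E[e^{kK_T}]<\infty$ for all $k<k^*$ that has a spurious solution with $\ell\le1$.*

*Both models have a Brownian filtration, continuous returns and an equivalent local martingale measure.*

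Thus the two moment conditions in Theorem 4.2 are exact, including their endpoints. When $s\le2\sqrt q-1$, the tradeoff in (ii) has exponential moments of all orders.

*Proof.* Let $B$ be a two-dimensional Brownian motion on $[0,\infty)$, let $e_1=(1,0)^\top$, and let $m=(m_1,m_2)^\top$ be a bounded deterministic function. Set
$$\lambda=a-m_1,\qquad R=B^1+\int\lambda\,dt,\qquad \ell=\ell_0\,\mathcal E(m\bullet B)\,\mathcal E(R)^\gamma .$$
Here $\zeta=m_1+\gamma$, so $u=\beta(a+\gamma)=(1+s)/2$. Both $s$ and $1$ therefore maximize $g$ over $\mathscr C$, and (4.3) holds with either choice of $\check\pi$. The corresponding value processes are
$$\ell\,\mathcal E(R)^p=\ell_0\,\mathcal E(m\bullet B),\qquad \ell\,\mathcal E(sR)^p=\ell_0\,\mathcal E\big((m+\gamma(1-s)e_1)\bullet B\big). \tag{5.1}$$
Let $Q$ and $Q'$ be the laws whose density processes are these two stochastic exponentials. Let $Q^0$ be the law with density process $\mathcal E(-\lambda\bullet B^1)$, under which $R$ is a martingale. The process $\widetilde B=B-\int m\,dt$ is a $Q$-Brownian motion, and by (4.2),
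$$Y:=\log\frac\ell{\ell_0}=(m+\gamma e_1)\bullet\widetilde B+\frac12\int\big(|m|^2-b^2\big)\,dt. \tag{5.2}$$

(i) Take $m=be_1$, $\check\pi=1$ and any $\ell_0>1$. Then $Y=(b+\gamma)\widetilde B^1$. We stop at the first time $\tau$ at which $\ell=1$, that is, when $\widetilde B^1$ reaches $-x$ with $x=(\log\ell_0)/(b+\gamma)$.

The drift of $\widetilde B^1$ is $-b$ under $P$, zero under $Q$ and $-a$ under $Q^0$. So $\tau$ is finite under all three laws. By (2.1), $Q^0$ gives an equivalent local martingale measure, and $J(\check\pi)=\ell_0>1=J(0)$. Hence the solution is spurious. Finally, $k^*K_T=k^*(a-b)^2\tau=b^2\tau/2$, and
$$1=E[\mathcal E(bB^1)_\tau]=e^{-bx}\,E[e^{b^2\tau/2}].$$

(ii) Now $b>0$. By (4.2), either $b<a$ or $|a|\le b$. We can thus choose $m^\infty\in\mathbb R^2$ with $m^\infty_1=a\wedge b$ and $|m^\infty|=b$. Set
$$m(t)=\sqrt{1-(1+t)^{-1/3}}\;m^\infty .$$
Then $\lambda(t)\to(a-b)^+$, and the last term in (5.2) equals $-\frac34b^2\big((1+t)^{2/3}-1\big)$. By the law of the iterated logarithm, the variables $\sup_tY_t$ and $\sup_t(|Y_t|+|\widetilde B_t|)/(1+t)^{2/3}$ are $Q$-a.s. finite. Given $\varepsilon\in(0,1)$, we can therefore choose $C>0$ such that
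$$\tau:=\inf\big\{t:\ Y_t\ge C\ \text{ or }\ |Y_t|+|\widetilde B_t|\ge C(1+t)^{2/3}\big\}$$
satisfies $Q(\tau<\infty)\le\varepsilon$. Put $\ell_0=e^{-C}$, so that $\ell\le1$ on $[0,\tau]$, and take $\check\pi=s$ on this interval.

Under $P$, the vector $\widetilde B_t$ is Gaussian with covariance $tI$ and mean $-tm^\infty+o(t)$. Hence
$$P(\tau>t)\le P\big(|\widetilde B_t|\le C(1+t)^{2/3}\big)\le e^{-b^2t/2+o(t)}. \tag{5.3}$$
Under $Q'$, the drift of $\widetilde B$ is $\gamma(1-s)e_1\ne0$. Under $Q^0$, it converges to $-(a,m^\infty_2)^\top\neq0$. So $\tau$ is finite under $P$, $Q'$ and $Q^0$.

It remains to meet the terminal condition. After $\tau$, take $\lambda=1+\gamma$ and let $\ell$ have no martingale part. Then $u=1$, so we set $\check\pi=1$, and by (4.3) the process $\log\ell$ grows at the rate $\gamma(1+\gamma)/2$. We stop the model at the time $\tau'$ at which $\ell$ reaches $1$. This defines a solution with $\ell\le1$.

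The duration $\tau'-\tau$ is $\mathcal F_\tau$-measurable and at most a constant times $(1+\tau)^{2/3}$. During this last period, both processes in (5.1) are continued with the strategy $1$. They are multiplied by $\mathcal E(-\gamma B^1)_{\tau'}/\mathcal E(-\gamma B^1)_\tau$, which has conditional mean one. The same argument extends the martingale measure from $\tau$ to $\tau'$. By (2.1),
$$J(\check\pi)=\ell_0\,Q'(\tau<\infty)=\ell_0,\qquad J(1)=\ell_0\,Q(\tau<\infty)\le\varepsilon\ell_0 .$$
So the solution is spurious: it is beaten by buying and holding the stock.

Finally, $K_T\le((a-b)^+)^2\tau+\psi(\tau)$ for a deterministic, locally bounded function $\psi$ with $\psi(t)=o(t)$. If $0\le k<k^*$, then $k((a-b)^+)^2<b^2/2$, and (5.3) gives $E[e^{kK_T}]<\infty$. ∎

**Remark 5.2.** (i) Part (ii) shows that in [11, Corollary 5.4], the boundedness of $\ell/L$ cannot be replaced by the boundedness of $\ell$, even if $\Gamma$ is a martingale.

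(ii) In dimension one, the constant is exact for each individual set. The proof used only that $0,s,1\in\mathscr C$ and $\mathscr C\cap(s,1)=\varnothing$. After rescaling $R$, it applies to any closed set containing the origin that has a gap with endpoints $sy$ and $y$. Let $s_0$ be the infimum of the ratios $s$ over all bounded gaps of such a set, and assume $s_0<q$. The set is $s_0$-star-shaped, and $k^*(p,\cdot)$ is continuous on $[0,q)$ with values in $(0,\infty]$. Hence, for this set, an exponential moment of order $k>k^*(p,s_0)$ excludes spurious solutions in the setting of Theorem 4.2, and one of order $k<k^*(p,s_0)$ does not.

### 5.2. The Black–Scholes model

We now show that for $s\le2\sqrt q-1$, even constant coefficients do not help. For $s\in[0,1)$, consider the closed $s$-star-shaped set
$$\mathscr C^{(s)}:=[0,1]\cup\{y_n:n\ge1\},\qquad y_n:=\begin{cases}s^{-n},&s>0,\\ 2^{n^2},&s=0.\end{cases}$$

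**Theorem 5.3.** *Let $R_t=W_t+\lambda t$, where $W$ is a Brownian motion generating the filtration and $\lambda\in\mathbb R$. Let $0\le s\le2\sqrt q-1$ and $\mathscr C=\mathscr C^{(s)}$. Then every $\ell_0>1$ is the initial value of a spurious solution, and its strategy satisfies $E\int_0^T\check\pi^2dt<\infty$.*

Other constant volatilities reduce to this case by rescaling time.

*Proof.* Put $\zeta_n=\frac12(1+\gamma)(y_{n-1}+y_n)-\lambda$, and fix $n_0\ge2$ such that $\zeta_n>0$ for $n\ge n_0$. Since $\sum\zeta_n^{-2}<\infty$, we can partition $[0,T)$ into consecutive intervals $I_n$, $n\ge n_0$, of lengths $\vartheta/\zeta_n^2$ with a constant $\vartheta>0$. On $I_n$, set $\zeta=\zeta_n$ and $\check\pi=y_n$. On $[0,T)$, define
$$N=\mathcal E\big((\zeta-\gamma\check\pi)\bullet W\big),\qquad\ell=\ell_0\,N\,\mathcal E(\check\pi\bullet R)^\gamma .$$
On $I_n$ we have $u=(y_{n-1}+y_n)/2$. So $\check\pi$ maximizes $g$ over $\mathscr C$, and (4.3) holds. The quadratic variation of $\log\ell$ increases by $\vartheta$ on each $I_n$ and hence tends to infinity as $t\uparrow T$.

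Under $P$, the drift rate of $\log\ell$ is
$$\gamma g(\check\pi)-\tfrac12\zeta^2\le\tfrac q2(\lambda+\zeta)^2-\tfrac12\zeta^2\le C-\tfrac{1-q}4\zeta^2 \tag{5.4}$$
for some constant $C$. Under the law $Q$ with density process $N$, the drift rate on $I_n$ is
$$d_n=\tfrac12\zeta_n^2+\gamma\lambda y_n-\tfrac12\gamma(1+\gamma)y_n^2 .$$
The sequence $\varepsilon_n:=y_{n-1}/y_n-s+1/y_n$ is positive and summable, and $\zeta_n/y_n=\frac12(1+\gamma)(1+s)+O(\varepsilon_n)$. Therefore
$$d_n|I_n|=\frac\vartheta2\Big(1-\frac{4q}{(1+s)^2}\Big)+O(\varepsilon_n).$$
The first term on the right is nonpositive by assumption. Under both $P$ and $Q$, the accumulated drift of $\log\ell$ is thus bounded above on $[0,T)$. Consequently $\liminf_{t\uparrow T}\ell_t=0$ almost surely under both laws.

Let $y^*$ maximize $\lambda y-\frac12(1+\gamma)y^2$ over $\mathscr C$, with maximum $g_0\ge0$. Then $\ell^*_t=e^{-\gamma g_0(T-t)}$ solves the Bellman equation with the constant strategy $y^*$. The time $\tau=\inf\{t:\ell_t=\ell_t^*\}$ is smaller than $T$ under both $P$ and $Q$. After $\tau$, we replace $(\ell,\check\pi)$ by $(\ell^*,y^*)$ and obtain a solution on $[0,T]$. It satisfies
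$$\Gamma_T=\ell_0\,N_\tau\,\mathcal E(-\gamma y^*W)_T/\mathcal E(-\gamma y^*W)_\tau .$$
By (2.1), $J(\check\pi)=\ell_0>1=J(0)$. So the solution is spurious.

Finally, $\log\ell\ge-\gamma g_0T$. Taking expectations at $\tau\wedge t$, using (5.4) and letting $t\uparrow T$, we get $E\int_0^\tau\zeta^2dt<\infty$. As $y_n/\zeta_n$ is bounded, $\check\pi$ is square-integrable. ∎

The case $s=0$ of Theorems 4.2 and 5.3 gives the critical risk aversion.

**Corollary 5.4.** *Consider utility $x^p/p$ from terminal wealth in the Black–Scholes model, with $p<0$. The martingale property of $\Gamma$ implies optimality for every closed constraint set containing the origin if and only if $p>-1/3$.*

### 5.3. A Poisson model

The last example shows that the continuity of $R$ is essential for the threshold $-1/3$.

**Theorem 5.5.** *Let $R_t=\Pi_t-t$, where $\Pi$ is a standard Poisson process generating the filtration, and let $\mathscr C=\mathscr C^{(0)}$. For every $p<0$, every $\ell_0>1$ is the initial value of a spurious solution.*

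*Proof.* Choose $\xi_n>0$ such that the convex function $\varphi_n(y)=\gamma y+\xi_n(1+y)^{-\gamma}$ takes the same value at $y_{n-1}$ and $y_n$. Then $y_n$ minimizes $\varphi_n$ over $\mathscr C$. Explicitly,
$$\nu_n:=\xi_n(1+y_n)^{-\gamma}=\frac{\gamma(y_n-y_{n-1})}{\big((1+y_n)/(1+y_{n-1})\big)^\gamma-1},$$
which is of exact order $4^{-\gamma n}y_n$. In particular, $\log\xi_n=O(n^2)$. So there is $n_0$ such that
$$1\le\nu_n\le\xi_n\qquad\text{and}\qquad\nu_n\log\xi_n\le\gamma y_n/2\qquad\text{for }n\ge n_0 .$$
Partition $[0,T)$ into consecutive intervals $I_n$, $n\ge n_0$, with lengths proportional to $2^{-n}$. On $I_n$, set $\check\pi=y_n$. Let $\ell$ be multiplied by $\xi_n$ at each jump of $\Pi$, and let $d\ell/\ell=(1-\varphi_n(y_n))\,dt$ between jumps. Then
$$h(y)=\ell_-\big(\varphi_n(y)-\varphi_n(y_n)\big),$$
so that $h\ge0=h(\check\pi)$ on $\mathscr C$. Moreover, $\ell\,\mathcal E(\check\pi\bullet R)^p=\ell_0N$, where $N$ is the density process of the law $Q$ under which $\Pi$ has intensity $\nu_n$ on $I_n$.

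Under both $P$ and $Q$, the drift rate of $\log\ell$ on $I_n$ is at most
$$1-\gamma y_n-\nu_n+\nu_n\log\xi_n\le-\gamma y_n/2 .$$
Let $\tau=\inf\{t:\ell_t=1\}\wedge T$. Since $\ell$ has no downward jumps, $\log\ell\ge0$ before $\tau$. Under either law, the expectation of $\frac\gamma2\int_0^\tau\check\pi\,dt$ is therefore at most $\log\ell_0$. As $\sum y_n|I_n|=\infty$, this forces $\tau<T$ almost surely.

After $\tau$, set $\ell=1$ and $\check\pi=0$. There $h(y)=\gamma y+(1+y)^{-\gamma}-1\ge0=h(0)$, so we have a solution on $[0,T]$. By (2.1), $J(\check\pi)=\ell_0>1=J(0)$. ∎

## References

[1] Cheridito, P. and Hu, Y. (2011). Optimal consumption and investment in incomplete markets with general constraints. *Stoch. Dyn.* **11** 283–299.

[2] Delbaen, F., Hu, Y. and Richou, A. (2011). On the uniqueness of solutions to quadratic BSDEs with convex generators and unbounded terminal conditions. *Ann. Inst. Henri Poincaré Probab. Stat.* **47** 559–574.

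[3] Frei, C., Mocha, M. and Westray, N. (2012). BSDEs in utility maximization with BMO market price of risk. *Stochastic Process. Appl.* **122** 2486–2519.

[4] Hu, Y., Imkeller, P. and Müller, M. (2005). Utility maximization in incomplete markets. *Ann. Appl. Probab.* **15** 1691–1712.

[5] Hu, Y., Liang, G. and Tang, S. (2017). Exponential utility maximization and indifference valuation with unbounded payoffs. Preprint, arXiv:1707.00199 (later versions carry a different title).

[6] Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, Berlin.

[7] Mocha, M. and Westray, N. (2013). The stability of the constrained utility maximization problem: A BSDE approach. *SIAM J. Financial Math.* **4** 117–150.

[8] Morlais, M.-A. (2009). Quadratic BSDEs driven by a continuous martingale and applications to the utility maximization problem. *Finance Stoch.* **13** 121–150.

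[9] Novikov, A. A. (1972). On an identity for stochastic integrals. *Theory Probab. Appl.* **17** 717–720.

[10] Nutz, M. (2010). The opportunity process for optimal consumption and investment with power utility. *Math. Financ. Econ.* **3** 139–159.

[11] Nutz, M. (2012). The Bellman equation for power utility maximization with semimartingales. *Ann. Appl. Probab.* **22** 363–406.

[12] Nutz, M. (2012). Power utility maximization in constrained exponential Lévy models. *Math. Finance* **22** 690–709.

[13] Strauch, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* **37** 871–890.
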